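\documentclass[12pt]{iopart}
\usepackage{iopams}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title[]{A weak recovery transition for every support in photon-limited phase retrieval of random binary contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider contrast made of independent, uniformly random signs on a known support, observed through the photon counts of its diffraction pattern. We prove that for every support, in any dimension, weak recovery becomes possible at a number of photons per pixel lying between two absolute positive constants. Below the smaller constant, even a list of subexponentially many candidate images has vanishing correlation with the contrast. Above the larger one, a single image has positive expected correlation after the best shift, reflection and change of sign. The lower bound extends to all fixed passive optics whose detector modes are spread over many pixels. For independent complex Gaussian contrast it holds for all fixed passive optics, with the explicit constant $1/10$.
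\end{abstract}

\maketitle

\section{Introduction}

When a known reference wave illuminates the detector, each scattered photon says a little about the contrast, and any positive number $\mu$ of photons per pixel gives an image correlated with the sample. Without a reference, the meaning of one photon depends on phases that must be inferred from the others. Reconstruction is then a collective effect, and it may have a threshold.

Elser and Eisebitt \cite{EE} argued for such a threshold in a crystal with binary contrast. A channel capacity calculation and simulations placed it near $\mu=9.5$. They left open the case relevant to microscopy, non-periodic contrast on a known support, where they expected the shape of the support to matter. Shape certainly matters to constraint counting: the number of independent intensities per pixel is governed by the difference set of the support \cite{EM}, and can be arbitrarily large. One might therefore hope to lower the threshold indefinitely by designing the aperture. Counting information does not rule this out, since it only bounds the correlation by $O(\sqrt\mu)$. In the opposite direction, one might fear that some supports have hidden ambiguities that survive at every fixed $\mu$.

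Thresholds for \textit{weak recovery}, that is, for obtaining an image with non-vanishing correlation, have been proved when the measurement matrix is Gaussian or has a Gaussian factor \cite{MM,BKMMZ,MLKZ}. Those proofs average over the matrix, and diffraction from a given aperture offers no such average. Information percolation \cite{PW,AB} does treat deterministic designs, but is suited to observations involving a few variables each, whereas a diffracted photon involves all the pixels.

The question, then, is whether the shape of the support can drive the threshold to zero or to infinity. We show that for independent, uniformly random binary pixels it can do neither.

\section{The Fourier-Poisson channel of a support}

An \textit{instrument} is a space of detector outcomes $a$, with a measure $da$ and unit vectors $u_a\in\mathbb{C}^N$ satisfying
\begin{equation}\label{complete}
\int P_a\,da=\mathrm{Id},\qquad P_a=u_au_a^*.
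\end{equation}
The total measure is thus $N$. For contrast $x$, put $z_a=u_a^*x$. The data $K$ at exposure $\mu$ are a Poisson process of intensity $\mu|z_a|^2da$. This describes lossless passive optics, with no reference wave, fixed before the experiment. We write $\delta=\sup_{a,j}|(u_a)_j|$.

A \textit{support} is a set of $N$ distinct points $r_1,\ldots,r_N$ in a lattice of any dimension, or in a finite abelian group. Its instrument has the characters $a$ of the group as outcomes, with $(u_a)_j=a(r_j)/\sqrt N$ and $da$ equal to $N$ times the uniform probability measure. Here $\delta=N^{-1/2}$. The crystal of \cite{EE} is the case where the support is a whole cyclic group.

To allow for symmetries, known or unknown, we let the decoder output a list $\mathcal{L}(K)$ of at most $L$ vectors $y$ with $|y|^2\le N$. The decoder may be randomized. Its score is
\[
Q=\E\max_{y\in\mathcal{L}(K)}|y^*x|/N .
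\]

\begin{theorem}\label{binary}
There are absolute constants $0<\mu_0<\mu_1<\infty$, $c>0$ and $N_0$ such that the following hold for $x$ uniform on $\{-1,1\}^N$.

(a) Let $\mu\le\mu_0$. Along any sequence of instruments with $\delta\to0$, and in particular any sequence of supports with $N\to\infty$, all decoders with $\log L=o(N)$ have $Q\to0$.

(b) Let $\mu\ge\mu_1$ and $N\ge N_0$. For every support there is an estimate $x'\in\{-1,1\}^N$ whose translates and reflected translates, restricted to the support, form a list with $L\le2N^2$ and $Q\ge c$.
\end{theorem}

Photons can always be discarded, so the best score is monotone in $\mu$. Every sequence of supports therefore has a critical exposure for weak recovery, and it lies in $[\mu_0,\mu_1]$. For Gaussian contrast the lower bound is explicit and needs no condition on $\delta$.

\begin{theorem}\label{gaussian}
Let $x$ have independent standard complex Gaussian entries. For every instrument, every decoder and every $\mu\le1/10$,
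\[
Q^2\le C\sqrt{\log(4L)/N}.
\]
\end{theorem}

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. Logarithms are natural, and $\|\cdot\|_\rho$ is the $L^\rho$ norm of a random variable.

We prove both lower bounds by showing that the data amplify a weak hint by only a bounded factor. The hint $Y$ has strength $\theta\in(0,1]$ and is independent of $K$ given $x$. For Gaussian contrast $Y=\theta x+Z$, with $Z$ standard complex Gaussian. For binary contrast the $Y_j$ are conditionally independent signs with means $\theta x_j$. In both cases
\begin{equation}\label{list}
\theta^2Q^2\le\frac4N\left(I(Y,K)+\log4L\right),
\end{equation}
where $I(Y,K)$ is the mutual information. To see this, multiply the list by the four powers of $i$ and let $\hat y$ be the member maximizing $\mathrm{Re}\,y^*x$. Then $\E\,\mathrm{Re}\,\hat y^*Y\ge\theta NQ/\sqrt2$. For fixed $y$, the variable $\mathrm{Re}\,y^*Y$ is subgaussian with variance parameter $N$. The entropy inequality thus gives $\E\,\mathrm{Re}\,\hat y^*Y\le\sqrt{2N I(Y,\hat y)}$. Finally, $I(Y,\hat y)\le I(Y,K)+\log4L$.

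\section{Adding photons to the data}

Let $U=(a_1,\ldots,a_n)$ be a tuple of outcomes. We write $U+V$ for concatenation and $U-a$ for deletion of an entry. A subscript $U$ denotes a product, as in $z_U=\prod_{a\in U}z_a$, and
\[
\int_n=\frac1{n!}\int da_1\cdots da_n .
\]
For a function $\psi$ of the data let $D_a\psi(K)=\psi(K+a)-\psi(K)$. All our functions $\psi$ grow at most linearly in the number of photons. Writing $\E_\lambda$ for expectation under a Poisson process of bounded intensity $\lambda_a\,da$, we have the Taylor formula and the Fock space isometry \cite{LP},
\begin{eqnarray}
\E_{\lambda+\lambda'}\psi&=&\sum_{n\ge0}\int_n\lambda'_U\,\E_\lambda D_U\psi,\label{Taylor}\\
\E_\lambda|\psi|^2&=&\sum_{n\ge0}\int_n\lambda_U\,|\E_\lambda D_U\psi|^2.\label{Fock}
\end{eqnarray}
The series $\E_\lambda\psi=e^{-\int\lambda}\sum_n\int_n\lambda_U\psi(U)$ defines $\E_\lambda$ for complex $\lambda$ as well, and (\ref{Taylor}) remains valid.

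\begin{lemma}\label{thin}
Let $\psi(K)$ be the mean of $\psi_0$ when each photon of $K$ is retained independently with probability $p$. Then $\E_\lambda D_U\psi=p^n\E_{p\lambda}D_U\psi_0$ for $|U|=n$, and
\[
\int_n\lambda_U\,\E_\lambda|D_U\psi|^2\le\left(\frac p{1-p}\right)^n\E_{p\lambda}|\psi_0|^2 .
\]
For $n\ge1$ the last factor can be replaced by the variance of $\psi_0$.
\end{lemma}

\begin{proof}
The identity holds because $D_U$ contributes only when all photons of $U$ are retained. Applying (\ref{Fock}) to $D_U\psi$ turns the left side of the inequality into
\[
\sum_{m\ge n}{m\choose n}p^m\int_m(p\lambda)_V\,|\E_{p\lambda}D_V\psi_0|^2 .
\]
Now use ${m\choose n}p^{m-n}(1-p)^n\le1$ and (\ref{Fock}) again.
\end{proof}

Our expansions contain sums over the $n!$ orderings of $U$. When the photons occupy nearly the same mode these terms add coherently, but such bunched photons are also more likely to be observed. We measure bunching by
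\[
R(U)=\max\Big\{\prod_{a\in U}u_a^*\Sigma u_a:\ \Sigma\succeq0,\ \mathrm{tr}\,\Sigma=n\Big\},\qquad R(\emptyset)=1 .
\]
This is the dual form of the relaxation of the permanent introduced by Anari, Gurvits, Oveis Gharan and Saberi \cite{AGOS}.

Let $\Sigma$ be a maximizer and $\omega_a=u_a^*\Sigma u_a$. Varying $\Sigma$ toward any other admissible matrix shows that
\begin{equation}\label{optimal}
\Lambda:=\sum_{a\in U}P_a/\omega_a\preceq\mathrm{Id}.
\end{equation}
In particular $1\le\omega_a\le n$. We will use
\begin{equation}\label{Rfacts}
\fl 1\le R(U)\le n^n,\qquad R(U+V)\ge R(U)R(V),\qquad R(U-a)\le R(U)/\omega_a .
\end{equation}
The second relation follows by adding maximizers. The third follows by applying the arithmetic-geometric mean inequality and (\ref{optimal}) to the numbers $u_{a'}^*\Sigma'u_{a'}/\omega_{a'}$, $a'\in U-a$, for any $\Sigma'$ admissible for $U-a$.

Let $\per(U)$ be the permanent of the Gram matrix of the $u_a$, $a\in U$. It equals $\E|z_U|^2$ for standard complex Gaussian $x$. With $\gamma$ Euler's constant, the theorem of \cite{AGOS} reads
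\begin{equation}\label{per}
\per(U)\le R(U)\le e^{(1+\gamma)n}\per(U).
\end{equation}
For completeness, the first inequality holds because the Gram matrix of the $u_a/\sqrt{\omega_a}$ is a contraction, and so has permanent at most one. For the second, take logarithms in the reproducing kernel bound $|z_U(v)|^2\le e^{|v|^2}\per(U)$ and average over complex Gaussian $v$ with covariance $\Sigma$.

The next lemma says that $R$ pays for all the orderings, whatever the instrument. For a symmetric function $\Phi(S)$ of $k$-tuples, with values in a Hilbert space, put
\[
\|\Phi\|_R^2=\int_k\|\Phi(S)\|^2/R(S).
\]

\begin{lemma}\label{contract}
Let $\Phi$ take values in $\mathbb{C}^N\otimes\mathcal{H}$, where $\mathcal{H}$ is a Hilbert space. The function $\Psi(U)=\sum_{a\in U}P_a\Phi(U-a)$ of $(k+1)$-tuples satisfies $\|\Psi\|_R\le\|\Phi\|_R$.
\end{lemma}

\begin{proof}
By Cauchy-Schwarz, (\ref{optimal}) and (\ref{Rfacts}),
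\[
\|\Psi(U)\|^2\le\sum_{a\in U}\omega_a\|P_a\Phi(U-a)\|^2\le R(U)\sum_{a\in U}\frac{\|P_a\Phi(U-a)\|^2}{R(U-a)} .
\]
Hence $\|\Psi\|_R^2\le\int_k\int da\,\|P_a\Phi(S)\|^2/R(S)$, which equals $\|\Phi\|_R^2$ by (\ref{complete}).
\end{proof}

\section{Gaussian contrast}

Let $x$ be complex Gaussian with mean $m$ and identity covariance. We first show that, for $\mu\le1/10$,
\begin{equation}\label{amplify}
\E\,|\E[x|K]|^2\le420\,|m|^2 .
\end{equation}
Let $\psi_0$ be a bounded $\mathbb{C}^N$-valued function of the data. Pass to the exposure $\nu=4\mu$ and the function $\psi$ of lemma \ref{thin}, with $p=1/4$. Put $I_a=|z_a|^2$ and $h^S(x)=\E[D_S\psi|x]$, and let $\av{\cdot}$ be the posterior mean at exposure $\nu$.

The posterior density is proportional to $|e^{m^*x}z_K(x)|^2e^{-(1+\nu)|x|^2}$. For a homogeneous holomorphic polynomial $g$ and an entire function $f$, the Newman-Shapiro inequality \cite{NS} states that $\E|gf|^2\ge\E|g|^2\,\E|f|^2$ under the standard complex Gaussian measure. Rescaling it and using (\ref{per}), we find for all data and $|S|=k$ that
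\begin{equation}\label{bright}
\av{I_S}\ge\frac{\per(S)}{(1+\nu)^k}\ge\frac{R(S)}{[(1+\nu)e^{1+\gamma}]^k}.
\end{equation}

Gaussian integration by parts and (\ref{Taylor}) give, for any constant matrix $B$,
\[
\E[(h^S)^*Bx]=\E[(h^S)^*Bm]+\nu\int\E[(h^{S+a})^*BP_ax]\,da .
\]
Let $\Pi(S)$ be the sum of $P_{a_1}\cdots P_{a_k}$ over the orderings of $S$. Iterating $n$ times,
\[
\fl\E[\psi_0^*x]=\sum_{k<n}X_k(m)+X_n(x),\qquad X_k(v)=\nu^k\int_k\E[(D_S\psi)^*\Pi(S)v].
\]
Lemma \ref{contract} gives $\|\Pi v\|_R\le|v|$. Apply Cauchy-Schwarz with the weight $\av{I_S}$, then lemma \ref{thin} and (\ref{bright}):
\[
\fl|X_k(v)|\le\nu^k\Big(\int_k\E[I_S|D_S\psi|^2]\Big)^{1/2}\Big(\int_k\E\frac{|\Pi(S)v|^2}{\av{I_S}}\Big)^{1/2}\le\beta^k\|\psi_0\|_2\|v\|_2 ,
\]
where $\beta^2=\nu(1+\nu)e^{1+\gamma}/3<0.904$. Letting $n\to\infty$ gives $|\E\psi_0^*x|\le\|\psi_0\|_2|m|/(1-\beta)$. Since $\psi_0$ was arbitrary, (\ref{amplify}) follows.

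Now let $x$ be centered, and let $Y_t$ be the hint with $\theta^2=t$. Given $Y_t$, the contrast is Gaussian with covariance $(1+t)^{-1}\mathrm{Id}$ and a mean satisfying $\E|m|^2\le tN$. Rescaling to unit covariance lowers the exposure, so (\ref{amplify}) applies. The derivative of the information in a complex Gaussian channel is the minimum mean square error \cite{GSV}. Therefore
\[
\fl I(Y,K)=I(x,Y)-I(x,Y|K)\le\int_0^{\theta^2}\E\,|\E[x|K,Y_t]|^2dt\le210\,\theta^4N .
\]
Theorem \ref{gaussian} follows from (\ref{list}) with $\theta^4=\log(4L)/N$. If this number exceeds one the theorem is trivial.

\section{Coincidence rates for binary contrast}\label{rates}

The Gaussian proof rests on the lower bound (\ref{bright}) for the predicted coincidence rate, and on integration by parts. Both need replacements when $x$ is binary. We treat the first here and the second in section \ref{below}.

In these two sections we may assume that the $u_a$ are real. Indeed, multiply $u_a$ by a phase that gives its real and imaginary parts equal length. Then split $a$ into two outcomes of half the measure, with vectors $\sqrt2\,\mathrm{Re}\,u_a$ and $\sqrt2\,\mathrm{Im}\,u_a$. For real $x$, merging the two outcomes returns the original data, and $\delta$ has grown by at most $\sqrt2$.

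We also introduce a background $b\in(0,1]$, to be removed at the end, and put $I_a=z_a^2+b$. The bracket $\av{\cdot}$ denotes the posterior mean given $Y$ and a Poisson process of intensity $\nu I_a\,da$. The constants $C$ and $c$ will not depend on $b$.

A function of $N$ sites has \textit{degree} at most $d$ if it is a sum of terms each depending on at most $d$ sites. We use hypercontractivity \cite[theorems 9.21 and 10.21]{OD}: for $\rho\ge2$, such a function of $x$ satisfies $\|f\|_\rho\le\rho^{d/2}\|f\|_2$. If $\theta\le1/2$, such a function of the pairs $(x_j,Y_j)$ satisfies $\|f\|_\rho\le(8\rho)^{d/2}\|f\|_2$. Minkowski's inequality extends these bounds to vector-valued functions.

The first lemma says that faint light is insensitive to functions of high degree. Its proof is a case of the tensorization argument for quantum $\chi^2$ divergences \cite{CL}.

\begin{lemma}\label{smooth}
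Let $\eta=\sqrt{4\nu+\theta^2}\le1$. Let $\phi$ be a real function of the photons and $Y$, and let $f=\E[\phi|x]$. The part of the Walsh expansion of $f$ above degree $d$ satisfies $\|f^{>d}\|_2^2\le\eta^d\,\E\phi^2$.
\end{lemma}

\begin{proof}
By averaging $\phi$ over the background photons we may take $b=0$. The likelihood is then the square of the real amplitude
\[
\mathcal{A}_x(K,Y)=e^{-\nu N/2}\prod_{a\in K}\sqrt\nu\,z_a(x)\prod_j\sqrt{(1+\theta x_jY_j)/2}.
\]
Integration over the data gives $\int\mathcal{A}_x\mathcal{A}_{x'}=\prod_j(l_0+l_1x_jx'_j)$, where $l_0+l_1=1$ and $l_0-l_1=e^{-2\nu}\sqrt{1-\theta^2}$. Consequently $\mathcal{A}_x=\sum_J\sqrt{l(J)}\,x_J\,\xi^J$, where $J$ runs over sets of sites, $l(J)=l_1^{|J|}l_0^{N-|J|}$, and the $\xi^J$ are orthonormal functions of the data.

With $\phi_{JJ'}=\int\phi\,\xi^J\xi^{J'}$, the Walsh coefficients of $f$ are
\[
\hat f(H)=\sum_{J\triangle J'=H}\sqrt{l(J)l(J')}\,\phi_{JJ'} .
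\]
The weights in this sum total $(2\sqrt{l_0l_1})^{|H|}\le\eta^{|H|}$. By Cauchy-Schwarz, the symmetry of $\phi_{JJ'}$ and Bessel's inequality,
\[
\fl\sum_H\eta^{-|H|}\hat f(H)^2\le\sum_{J,J'}\sqrt{l(J)l(J')}\,\phi_{JJ'}^2\le\sum_{J,J'}l(J)\phi_{JJ'}^2\le\sum_Jl(J)\int\phi^2(\xi^J)^2=\E\phi^2 .
\]
\end{proof}

The second lemma lets us divide by $z_U$ on functions of bounded degree. It is the only source of the condition $\delta\to0$.

\begin{lemma}\label{divide}
Let $1\le n=|U|\le d$. Then $\|z_U\|_2^2\le3^nR(U)$. If $\delta$ is small enough in terms of $d$, every $g(x)$ of degree at most $d$ satisfies
\[
\|z_Ug\|_2^2\ge256^{-d}R(U)\|g\|_2^2 .
\]
\end{lemma}

\begin{proof}
The matrix $\Lambda$ in (\ref{optimal}) has rank at most $n$, and
\[
z_U^2/R(U)\le(x^T\Lambda x/n)^n\le(4/e)^ne^{x^T\Lambda x/4}.
\]
Since $\cosh t\le e^{t^2/2}$, the mean of the exponential is at most its Gaussian value $\det(\mathrm{Id}-\Lambda/2)^{-1/2}\le2^{n/2}$. This proves the first claim.

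We prove the second claim first for real Gaussian $x$. The maximizer $\Sigma$ can be taken real. For a real Gaussian $v$ with covariance $\Sigma$, Jensen's inequality gives
\[
\E\log\frac{z_U(v)^2}{(|v|^2/n)^n}\ge\log R(U)-n(\gamma+\log2).
\]
So there is a fixed $v$ with $|v|^2=n$ and $z_U(v)^2\ge4^{-n}R(U)$. The polynomial $t\mapsto z_U(x+tv)$ has leading coefficient $z_U(v)$. As in Malgrange's division lemma \cite{Malgrange}, Jensen's formula yields
\[
|z_U(v)g(x)|\le\frac1{2\pi}\int_0^{2\pi}|(z_Ug)(x+e^{i\varphi}v)|\,d\varphi .
\]
On polynomials of degree at most $2d$, the derivative along $v$ has Gaussian $L^2$ operator norm at most $\sqrt{2dn}\le2d$. Translation by $e^{i\varphi}v$ thus has norm at most $e^{2d}$. Since $2e^2<15$, we obtain $\|z_Ug\|_2\ge15^{-d}\sqrt{R(U)}\,\|g\|_2$.

Multilinear extension $\iota$ is an isometry from functions on the cube to Gaussian polynomials, and
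\[
z_a\,\iota g-\iota(z_ag)=\sum_j(u_a)_j(x_j^2-1)\,\partial_j\iota g .
\]
The summands are orthogonal, so the sum has norm at most $\delta\sqrt{2\deg g}\,\|g\|_2$. In either space, multiplication by $z_a$ is bounded in terms of the degree alone. Telescoping over $U$ gives $\|z_U\iota g-\iota(z_Ug)\|_2\le C(d)\delta\|g\|_2$. As $R(U)\ge1$, for small $\delta$ the Gaussian bound holds on the cube with $16$ in place of $15$.
\end{proof}

We can now replace (\ref{bright}).

\begin{lemma}\label{coincidence}
There is an absolute constant $\eta_0\in(0,1/2]$ with the following property. If $\sqrt{4\nu+\theta^2}\le\eta_0$ and $\delta$ is small enough in terms of $n$ and $b$, then for all $|U|=n$,
\[
\|1/\av{I_U}\|_2\le C^n/R(U).
\]
\end{lemma}

\begin{proof}
Assume $n\ge1$, and write $R=R(U)$ and $\alpha_0=(b/n)^{2n}$. Let $\mathcal{E}$ be an event determined by the photons and $Y$, with probability $\alpha\ge\alpha_0$. Let $f(x)$ be its conditional probability, so that $\|f\|_2^2\le\alpha$. For a large absolute constant $\rho$, chosen below, put
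\[
d=n+\lceil(4/\rho)\log(1/\alpha)\rceil,\qquad\eta_0=e^{-\rho/2}.
\]
This $d$ is bounded in terms of $n$ and $b$, so lemma \ref{divide} applies. It says that multiplication by $z_U^2$, compressed to degree at most $d$, is at least $256^{-d}R$ as an operator. Hence there is $g$ of degree at most $d$ with
\[
(z_U^2g)^{\le d}=1,\qquad\|g\|_2\le256^d/R .
\]
Set $M=(256\,e\sqrt\rho)^d/R$. Hypercontractivity and lemma \ref{divide} give $\|z_U^2g\|_4\le C_1^d$, with $C_1\ge1$ independent of $\rho$. Hypercontractivity also gives $\mathbb{P}(|g|>M)\le e^{-\rho d}$. By lemma \ref{smooth}, and then H\"older's inequality on the set $|g|>M$,
\[
\fl\alpha=\E[z_U^2g(f-f^{>d})]\le\E[z_U^2gf]+C_1^de^{-\rho d/4}\sqrt\alpha\le M\,\E[z_U^2f]+2C_1^de^{-\rho d/4}\sqrt\alpha .
\]
Choose $\rho$ so that $e^{\rho/8}\ge4C_1$ and $(4/\rho)\log(256\,e\sqrt\rho)\le1/4$. Since $e^{-\rho d/8}\le\sqrt\alpha$, the last term is at most $\alpha/2$. Therefore, for some $c\le1$,
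\[
\E[\av{I_U}1_{\mathcal{E}}]\ge\E[z_U^2f]\ge\alpha/(2M)\ge c^nR\,\alpha^{5/4}.
\]
Apply this to $\mathcal{E}=\{X\ge t\}$, where $X=c^nR/\av{I_U}$. It gives $\mathbb{P}(X\ge t)\le\max(\alpha_0,t^{-4})$. Since $X\le(n/b)^n$ always, we conclude that $\E X^2\le3$.
\end{proof}

\section{Binary contrast below the transition}\label{below}

We keep the setting of section \ref{rates}, with $\nu=2\mu$ and $\sqrt{4\nu+\theta^2}\le\eta_0$. Let $K^b$ have intensity $\mu I_a\,da$, and put
\[
\psi_0=\E[x|K^b,Y],\qquad Nq=\E|\psi_0|^2=\E[x\cdot\psi_0].
\]
We will show that, for $\mu$ below an absolute constant,
\begin{equation}\label{goal}
\limsup_{\delta\to0}q\le C\theta^2 .
\end{equation}

Let $\psi$ be given by lemma \ref{thin} with $p=1/2$. For $s\in\mathbb{C}^N$, let $h^S(s,Y)$ be the mean of $D_S\psi(\cdot,Y)$ under the intensity $\nu((u_a\cdot s)^2+b)\,da$. This function is entire in $s$, and
\begin{equation}\label{derivative}
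\frac{\partial h^S}{\partial s_j}=2\nu\int(P_as)_j\,h^{S+a}\,da .
\end{equation}

Integration by parts will evaluate $h^S$ off the cube, so we first control such values. Let $w_1,\ldots,w_N$ be uniform on the circle $|w_j|=3$, independent of each other and of $(x,Y)$. A site now carries the variables $(x_j,Y_j,w_j)$.

\begin{lemma}\label{continue}
Suppose $\nu$ is below a suitable absolute constant. For $|S|=k$, let $\kappa(S)$ be a square integrable $\mathbb{C}^N$-valued function of $(x,Y,w)$ of degree at most $k+1$. If $\delta$ is small enough in terms of $k$, $b$ and $\nu$, then
\[
\Big|\nu^k\int_k\E[\kappa(S)\cdot h^S(x+w,Y)]\Big|\le C(C\sqrt\nu)^k\,\|\kappa\|_R\sqrt{Nq}.
\]
\end{lemma}

\begin{proof}
Put $w_a=u_a\cdot w$. Replacing $x$ by $x+w$ changes $I_a$ by $2z_aw_a+w_a^2$. By (\ref{Taylor}), the quantity to be bounded is $\sum_{i,j\ge0}Z_{ij}$, where
\[
\fl Z_{ij}=2^i\nu^n\int_k\int_i\int_j\E[z_A\,F\cdot D_U\psi],\qquad F=\E_w[\kappa(S)\,w_Aw_B^2].
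\]
Here $|A|=i$, $|B|=j$, $U=S+A+B$ and $n=k+i+j$. The function $F(x,Y)$ has degree at most $k+1$. With $m=i+2j$, we claim that
\begin{eqnarray}
\int_i\int_j\|F\|_2^2/R(B)&\le&27^m\,\|\kappa(S)\|_2^2,\label{F1}\\
\int_i\int_j\|F\|_2^2&\le&\frac{(9k+9)^m}{i!\,j!}\,\|\kappa(S)\|_2^2.\label{F2}
\end{eqnarray}

Fix $x$, $Y$ and one component of $\kappa(S)$, and consider the functional $\ell(f)=\E_w[\kappa(S)f]$ on polynomials in $w$. The monomials $(w/3)^\alpha$ are orthonormal, so
\[
\|\ell\|^2:=\sum_\alpha|\ell((w/3)^\alpha)|^2\le\E_w|\kappa(S)|^2 .
\]
The symmetric tensor $\tau_{l_1\ldots l_m}=\ell(w_{l_1}\cdots w_{l_m})$ has squared Hilbert-Schmidt norm at most $9^mm!\,\|\ell\|^2$. We obtain $\ell(w_Aw_B^2)$ by contracting $\tau$ with the vectors of $A$ and with two copies of the vectors of $B$. Apply Cauchy-Schwarz to the second copy, whose symmetrization has squared norm $\per(B)/j!\le R(B)/j!$. Integrate the remaining contractions with (\ref{complete}). This gives the factor $9^mm!/(i!\,j!\,j!)\le27^m$ and proves (\ref{F1}).

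For (\ref{F2}), note that $\ell$ vanishes on monomials involving more than $k+1$ variables. Hence $\sum_{l=1}^N\|\ell(w_l\,\cdot)\|^2\le(9k+9)\|\ell\|^2$. The left side equals $\int\|\ell(w_a\,\cdot)\|^2da$, and it also bounds each $\|\ell(w_a\,\cdot)\|^2$. The functional $\ell(w_a\,\cdot)$ has the same vanishing property as $\ell$, so iteration gives (\ref{F2}).

Conditioning on the data and using Cauchy-Schwarz,
\[
\fl|\E[z_AF\cdot D_U\psi]|^2\le V\,\E[I_U|D_U\psi|^2],\qquad V=\E\frac{|\av{z_AF}|^2}{\av{I_U}} .
\]
By lemma \ref{thin}, the integral of $\E[I_U|D_U\psi|^2]$ over $S,A,B$ is at most $(3/\nu)^nNq$. We bound $V$ in two ways.

First, $|\av{z_AF}|^2\le\av{z_A^2}\av{|F|^2}$ and $\av{I_U}\ge b^n\av{z_A^2}$, so $V\le b^{-n}\|F\|_2^2$. With (\ref{F2}) and $R(S)\le k^k$ this gives
\[
|Z_{ij}|\le\Big(\frac{12\nu}b\Big)^{n/2}\frac{(9k+9)^{i+j}k^{k/2}}{\sqrt{i!\,j!}}\,\|\kappa\|_R\sqrt{Nq}.
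\]
These bounds are summable over $i$ and $j$. There is therefore $M=M(k,b,\nu)$ such that the terms with $i+j>M$ total at most $\nu^{k/2}\|\kappa\|_R\sqrt{Nq}$.

Second, take $\delta$ so small that lemma \ref{coincidence} holds for all $n\le k+M$. H\"older's inequality, hypercontractivity, lemma \ref{divide} and (\ref{Rfacts}) give
\[
\fl V\le\|F\|_8^2\,\|z_A\|_8^2\,\|1/\av{I_U}\|_2\le C^{n+1}\|F\|_2^2\frac{R(A)}{R(U)}\le\frac{C^{n+1}\|F\|_2^2}{R(S)R(B)} .
\]
By (\ref{F1}), the terms with $i+j\le M$ satisfy $|Z_{ij}|\le C(C\sqrt\nu)^n\|\kappa\|_R\sqrt{Nq}$. Summing them, with $C\sqrt\nu\le1/2$, completes the proof.
\end{proof}

We now expand $Nq$ along walks on the pixels, in the manner of Brydges, Fr\"ohlich and Spencer \cite{BFS}. Each visit changes the law of the visited pixel by the zero-bias transformation \cite{GR}. Let $\pi_0$ be uniform on $\{-1,1\}$, and let $\pi_{r+1}$ have density $t\mapsto\int_{s>|t|}s\,\pi_r(ds)$. Each $\pi_r$ is a symmetric measure on $[-1,1]$ of mass at most one, and $\int sg\,d\pi_r=\int g'\,d\pi_{r+1}$.

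For functions $f(s,y)$, entire in $s$ and with $y=\pm1$, define
\begin{eqnarray*}
e_r(f)&=&\frac12\sum_y\int(1+\theta ys)f(s,y)\,\pi_r(ds),\qquad e'_r(f)=e_r(sf),\\
e''_r(f)&=&\frac12\sum_y\int y\,f(s,y)\,\pi_{r+1}(ds).
\end{eqnarray*}
Then $e_0$ is expectation over $(x_j,Y_j)$, and
\begin{equation}\label{parts}
e'_r(f)=e_{r+1}(\partial_sf)+\theta\,e''_r(f).
\end{equation}

Each of these functionals has the form $e(f)=\E[\kappa_e\,f(x_j+w_j,Y_j)]$ with $|\kappa_e|\le6$. Indeed, each is a combination of total variation at most one of evaluations at points $(s,y)$ with $s\in[-1,1]$. By Cauchy's formula, such an evaluation has the kernel $2\cdot1_{Y_j=y}\,w_j/(w_j+x_j-s)$. For $e_0$ we take $\kappa_{e_0}=1$.

Treat the $e_r,e'_r,e''_r$ as linearly independent symbols, and write $r(e)$ for the index of $e$. Let $\mathcal{H}$ be the completion of their span in the norm
\[
\Big\|\sum_ec_ee\Big\|^2=\Big\|\sum_ec_e\kappa_e\Big\|_2^2+\sum_{e\ne e_0}2^{r(e)}|c_e|^2 .
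\]
By Cauchy-Schwarz this is within absolute factors of $\sum_e2^{r(e)}|c_e|^2$. The operator $T$ that raises the index by one is therefore bounded by an absolute constant. Moreover $\|e_0\|=1$, and $e\mapsto\kappa_e$ is a contraction into $L^2$. These last two properties pass to $\mathcal{H}^{\otimes N}$ with no loss in $N$.

Let $\sharp$ stand for a single or a double prime. Let $\Phi^\sharp(\emptyset)\in\mathbb{C}^N\otimes\mathcal{H}^{\otimes N}$ have as its $l$th component the product with $e_0^\sharp$ at site $l$ and $e_0$ elsewhere. With $T_j$ denoting $T$ at site $j$, define
\begin{eqnarray*}
\Phi^\sharp(U)_j&=&T_j\sum_{a\in U}\sum_l(P_a)_{jl}\,\Phi^\sharp(U-a)_l,\\
X_k^\sharp&=&(2\nu)^k\int_k\sum_j\Phi^\sharp(S)_j\big(h^S_j\big).
\end{eqnarray*}
Written out, $X_k^\sharp$ is
\[
\fl(2\nu)^k\int da_1\cdots da_k\sum_{j_0,\ldots,j_k}\ \prod_{i=1}^k(P_{a_i})_{j_{i-1}j_i}\ \big[T_{j_0}\cdots T_{j_{k-1}}\Phi^\sharp(\emptyset)_{j_k}\big]\big(h_{j_0}^{(a_1,\ldots,a_k)}\big).
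\]
We have $X'_0=Nq$. In $X'_k$, apply (\ref{parts}) at the primed site $j_k$, and then (\ref{derivative}). The index at $j_k$ rises by one, and the new factor $s_l$ primes the next site $l$ of the walk. Thus
\begin{equation}\label{recursion}
X'_k=\theta X''_k+X'_{k+1}.
\end{equation}

By lemma \ref{contract} and the boundedness of $T$, the function $\Phi^\sharp$ on $k$-tuples has $\|\Phi^\sharp\|_R\le C^{k+1}\sqrt N$. Its kernel obeys the same bound. The kernel has degree at most $k+1$, since a walk of $k$ steps meets at most $k+1$ sites. Lemma \ref{continue} gives
\[
|X_k^\sharp|\le C(C\sqrt\nu)^kN\sqrt q .
\]
Choose $\mu_0$ so that, for $\nu\le2\mu_0$, lemma \ref{continue} applies, $C\sqrt\nu\le1/2$ in this bound, and $8\nu\le\eta_0^2$. Let $\theta\le\eta_0/2$. For any fixed $n$ and small enough $\delta$, iterating (\ref{recursion}) $n$ times gives $\sqrt q\le C(\theta+2^{-n})$. This proves (\ref{goal}).

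It remains to remove the hint and the background. The $Y_j$ are independent uniform signs, and the relative entropy of a sign with respect to the uniform law is at most its squared mean. Writing $Y_{-j}$ for the other hints, we get
\[
\fl I(Y,K^b)\le\sum_jI\big(Y_j,(K^b,Y_{-j})\big)\le\theta^2\sum_j\E\big(\E[x_j|K^b,Y_{-j}]\big)^2\le\theta^2Nq .
\]
The background-free data $K$ are determined by $K^b$ and one label per photon, saying whether it is background. Encoding the labels as independent bits with background probability $b/(1+b)$ bounds their conditional entropy by $\mu N\epsilon(b)$, where $\epsilon(b)=(1+b)\log(1+b)-b\log b$. Hence
\[
\limsup_{\delta\to0}I(Y,K)/N\le C\theta^4+\mu\,\epsilon(b).
\]
Let $b\to0$. If $\log L=o(N)$, then (\ref{list}) gives $\limsup Q^2\le C\theta^2$. Letting $\theta\to0$ proves theorem \ref{binary}(a).

\section{Binary contrast above the transition}

We return to the complex vectors $u_a$ of a support, and use no hint. The idea is that the contrast has finite entropy, so at some exposure the intensities must be known far more accurately than shot noise alone would allow. We test this against the invariance of the prior under single flips, as in Stein's method of exchangeable pairs \cite{Stein}. The two facts are compatible only if the data are correlated with the contrast itself.

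The decoder may add background photons, so put $I_a=|z_a|^2+1$. Then $\E I_a=2$, and each moment of $I_a$ is bounded by an absolute constant. The matrix $\mathrm{Re}\,P_a$ has rank at most two and diagonal entries $1/N$, so $\Var\,I_a\ge1-2/N$. For $N\ge4$, Cauchy-Schwarz now gives
\begin{equation}\label{spread}
\fl\E[I_a\log(I_a/2)]\ge\E\frac{(I_a-2)^2}{2(I_a+2)}\ge\frac{(\Var\,I_a)^2}{2\,\E[(I_a-2)^2(I_a+2)]}\ge c_1>0 .
\end{equation}

Let $K$ have intensity $\mu I_a\,da$, with posterior mean $\av{\cdot}$. The information in a Poisson channel grows at the rate \cite{GSV2}
\[
J(\mu):=\frac1N\frac{d}{d\mu}I(x,K)=\frac1N\int\E\Big[I_a\log\frac{I_a}{\av{I_a}}\Big]da .
\]
We have $\int_0^\infty J\,d\mu\le\log2$, whereas $\int^\infty d\mu/(\mu\log\mu)$ diverges. So for each $\epsilon\in(0,1/3)$ there is $M(\epsilon)$, independent of the support, such that
\begin{equation}\label{scale}
J(\mu)\le\frac{\epsilon}{\mu\log\mu}\quad\mbox{for some }\mu\in[1/\epsilon,M(\epsilon)].
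\end{equation}
We work at this exposure, and fix $\epsilon$ below.

Put $\psi_0(K)=\log\E_x[I_K(x)]$, with $\E_x$ the mean over the prior. Since $\int I_a\,da=2N$ for every $x$, we have $D_a\psi_0=\log\av{I_a}$. Let $h^S=\E[D_S\psi_0|x]$. Flipping $x_j$ changes $I_a$ by
\[
\Delta^j_a=-4x_j\,\mathrm{Re}(P_ax)_j+4/N .
\]
The flip preserves the prior. Applying (\ref{Taylor}) and summing over $j$, we get
\begin{equation}\label{stein}
\fl\sum_{k\ge1}A_k=0,\qquad A_k=\mu^k\int_k\E[G(S)h^S],\qquad G(S)=\sum_j\Delta^j_S .
\end{equation}

The norms of $G$ are controlled by overlaps. For two contrasts $x,x'$ define
\[
\sigma^\pm(t)=\frac1N\sum_{r_j\pm r_l=t}x_jx'_l,\qquad\sigma=\frac1N+\max_{t,\pm}|\sigma^\pm(t)|\le2 .
\]
The $\sigma^\pm(t)$ are the overlaps of $x$ with the translates and reflected translates of $x'$. Orthogonality of characters gives
\[
\fl W_{jl}:=\int\Delta^j_a(x)\Delta^l_a(x')\,da=8x_jx'_l\big(\sigma^-(r_j-r_l)+\sigma^+(r_j+r_l)\big)-16/N ,
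\]
and therefore
\begin{equation}\label{gram}
\int_kG(S;x)\,G(S;x')=\frac1{k!}\sum_{j,l}W_{jl}^k,\qquad|W_{jl}|\le16\sigma .
\end{equation}
By Parseval's identity $\sum_t\sigma^\pm(t)^2=N^{-1}\int|z_a(x)z_a(x')|^2da$. For fixed $j$, the maps $l\mapsto r_j\pm r_l$ are injective. Hence, for any coupling of two uniform contrasts,
\begin{equation}\label{square}
\Big\|\sum_{j,l}W_{jl}^2\Big\|_2\le CN .
\end{equation}

The first term of (\ref{stein}) is large. Indeed $G(a)=-4(I_a-2)$ and $\E\log\av{I_a}\le\log2$, so (\ref{spread}) and (\ref{scale}) give
\[
\fl-A_1=4\mu\int\E[(I_a-2)\log\av{I_a}]\,da\ge4\mu N(c_1-J(\mu))\ge4\mu N(c_1-\epsilon).
\]

The second term is small. For $0<t\le\mu^2$ we have $t\log^2t\le C(\log\mu)(t\log t-t+1)$. Apply this to $t=I_a/\av{I_a}$. If instead $t>\mu^2$, then $I_a\ge t$ and $I_a\log^2t\le I_a^3/\mu^2$. Using (\ref{Fock}) for the function $D_a\psi_0-\log I_a$, conditionally on $x$, we obtain
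\[
\fl\mu^2\int_2\E[I_S(h^S)^2]\le\frac\mu2\int\E\Big[I_a\log^2\frac{I_a}{\av{I_a}}\Big]da\le C\mu N\big(J(\mu)\log\mu+\mu^{-2}\big)\le C\epsilon N .
\]
By (\ref{gram}) and (\ref{square}) with $x'=x$, we have $\int_2\E G^2\le CN$. Since $I_S\ge1$, Cauchy-Schwarz gives $|A_2|\le C\mu N\sqrt\epsilon$. We now fix $\epsilon$ to be so small an absolute constant that (\ref{stein}) forces
\begin{equation}\label{forced}
\sum_{k\ge3}|A_k|\ge c_1N .
\end{equation}

Finally we bound these higher terms by the overlap. Pass to the exposure $\nu=2\mu$, with posterior mean $\av{\cdot}_\nu$, and to the function $\psi$ of lemma \ref{thin} with $p=1/2$. Then
\[
A_k=\nu^k\int_k\E[G(S)D_S\psi]=\nu^k\int_k\E[\av{G(S)}_\nu D_S\psi].
\]
Lemma \ref{thin} and the Poisson Poincar\'e inequality, which follows from (\ref{Fock}), give
\[
\fl\nu^k\int_k\E(D_S\psi)^2\le\E\,\Var(\psi_0|x)\le\mu\int\E[I_a\log^2\av{I_a}]\,da\le C\mu N .
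\]
Let $x'$ be a sample from the posterior at exposure $\nu$. Given the data, $x$ and $x'$ are independent with the same law. For $k\ge3$, (\ref{gram}) and (\ref{square}) therefore imply
\[
\int_k\E\av{G(S)}_\nu^2=\frac1{k!}\,\E\sum_{j,l}W_{jl}^k\le\frac{C\,32^k}{k!}\,N\|\sigma\|_2 .
\]
By Cauchy-Schwarz,
\[
\sum_{k\ge3}|A_k|\le CN\sqrt{\mu\|\sigma\|_2}\ \sum_{k\ge3}\frac{(32\nu)^{k/2}}{\sqrt{k!}} .
\]
Since $\mu\le M(\epsilon)$, comparison with (\ref{forced}) shows that $\|\sigma\|_2\ge c$. Thus $\E\sigma\ge c^2/2$. The list formed from $x'$ has score $Q=\E\sigma-1/N$, and has at most $2N^2$ nonzero members. Data at any exposure of at least $\mu_1=2M(\epsilon)$ can be thinned to exposure $\nu$. This proves theorem \ref{binary}(b).

\section{Summary and conclusions}

For independent, uniformly random binary contrast, the number of photons per pixel needed for weak recovery is bounded above and below by constants that do not depend on the support. Oversampling, however extreme, cannot remove the threshold, and no support makes it infinite. In this sense the photon-counting criterion proposed in \cite{EE} for a crystal applies to apertures of every shape.

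The lower bound comes from the completeness relation (\ref{complete}). Each added photon moves the influence of a hint one step along a walk on the pixels, and photon bunching compensates for the coherent addition of different walks. The upper bound comes from the finite entropy of the contrast and its invariance under single flips.

The constants $\mu_0$ and $\mu_1$ produced by our proofs are far apart, and we have not evaluated them. Nor do we claim that $1/10$ is optimal in theorem \ref{gaussian}. Above $\mu_1$ we have proved positive correlation, which is weaker than the nearly error-free reconstruction seen in the simulations of \cite{EE}, and our decoder is not claimed to be efficient. Correlated domain patterns, like those reconstructed at low flux in \cite{EE}, lie outside our assumptions. Natural next problems are to identify the best and worst supports, and to decide whether nearly perfect reconstruction also holds uniformly in the shape.

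\section*{References}
\begin{thebibliography}{99}
\bibitem{EE} Elser V and Eisebitt S 2010 Uniqueness transition in noisy phase retrieval arXiv:1009.4693
\bibitem{EM} Elser V and Millane R P 2008 {\it Acta Cryst.} A {\bf 64} 273-9
\bibitem{MM} Mondelli M and Montanari A 2019 {\it Found. Comput. Math.} {\bf 19} 703-73
\bibitem{BKMMZ} Barbier J, Krzakala F, Macris N, Miolane L and Zdeborov\'a L 2019 {\it Proc. Natl. Acad. Sci. USA} {\bf 116} 5451-60
\bibitem{MLKZ} Maillard A, Loureiro B, Krzakala F and Zdeborov\'a L 2020 Phase retrieval in high dimensions: statistical and computational phase transitions arXiv:2006.05228
\bibitem{PW} Polyanskiy Y and Wu Y 2020 {\it Math. Stat. Learn.} {\bf 3} 1-24
\bibitem{AB} Abbe E and Boix-Adser\`a E 2020 {\it Ann. Appl. Probab.} {\bf 30} 1066-90
\bibitem{LP} Last G and Penrose M D 2011 {\it Probab. Theory Relat. Fields} {\bf 150} 663-90
\bibitem{AGOS} Anari N, Gurvits L, Oveis Gharan S and Saberi A 2017 Simply exponential approximation of the permanent of positive semidefinite matrices arXiv:1704.03486
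\bibitem{NS} Newman D J and Shapiro H S 1966 {\it Bull. Amer. Math. Soc.} {\bf 72} 971-7
\bibitem{GSV} Guo D, Shamai S and Verd\'u S 2005 {\it IEEE Trans. Inf. Theory} {\bf 51} 1261-82
\bibitem{OD} O'Donnell R 2014 {\it Analysis of Boolean Functions} (Cambridge University Press)
\bibitem{CL} Cao Y and Lu J 2019 {\it Quantum} {\bf 3} 199
\bibitem{Malgrange} Malgrange B 1956 {\it Ann. Inst. Fourier} {\bf 6} 271-355
\bibitem{BFS} Brydges D, Fr\"ohlich J and Spencer T 1982 {\it Commun. Math. Phys.} {\bf 83} 123-50
\bibitem{GR} Goldstein L and Reinert G 1997 {\it Ann. Appl. Probab.} {\bf 7} 935-52
\bibitem{Stein} Stein C 1986 {\it Approximate Computation of Expectations} (Institute of Mathematical Statistics)
\bibitem{GSV2} Guo D, Shamai S and Verd\'u S 2008 {\it IEEE Trans. Inf. Theory} {\bf 54} 1837-49
\end{thebibliography}
\end{document}
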